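# Fast Multi-Label Ranking Can Cycle on a Single Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

MIMLfast, like the WARP method on which it builds, draws irrelevant labels until one violates the margin and then takes a step weighted by an estimated rank. The procedure is regarded as stochastic gradient descent, and earlier criticism has concentrated on the rank estimate. We ask whether the learned ranking settles in the easiest case, where there is one bag, every label has a free score, and only the label set is random. With exact ranks, we show that inversions shrink to zero when the labels are exclusive, independent or nested. For general label sets the answer is no. For every sufficiently large number of labels, there is a distribution on eleven label sets under which, with high probability, the top-ranked label changes forever although the step sizes vanish. This happens with both estimated and exact ranks. We also determine which random-margin versions of the sampler are gradient methods. One of them needs no rank estimate, inspects at most $1+e$ times as many labels, and follows the gradient of a smooth loss. With randomized prediction, this loss is consistent for the ranking error under every label distribution.

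**Keywords:** MIML, multi-label ranking, WARP, convergence, negative sampling

## 1 Introduction

A multi-instance multi-label (MIML) learner receives a bag of instances and should score the relevant labels of the bag above the irrelevant ones. With many labels, comparing all pairs is expensive. The MIMLfast approach of Huang, Gao and Zhou [1] avoids this cost by carrying the WARP sampler [3] from single-label to multi-label data. It draws irrelevant labels until it meets a margin violation, estimates the rank of the relevant label from the waiting time, and weights the update by the harmonic number of that estimate.

The estimate is known to be biased, and later work has replaced it by better ones [4, 5]. It is also known that convex pairwise losses can have the wrong minimizers [6, 7]. Neither line of work says whether the iteration converges. The regret bound stated in [1, Theorem 1] does not decide this either, because its losses are built from labels and weights that the iterates themselves select.

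In this paper, we study the question after removing the usual obstacles. All examples have the same bag, and each label has its own score, so there are no features to interfere and no factorization to cause non-convexity. We find that the passage from one label to several matters. With exact ranks and single-label data, a less likely label cannot keep overtaking a more likely one by a fixed amount (Theorem 3). With multi-label data, correlations among the labels alone can make two groups of labels alternate at the top forever (Theorem 4). The number of labels in our construction is enormous. The result rules out a general convergence theorem, but it does not show that cycling is common.

We also locate the cause. The update is not the gradient of any locally Lipschitz loss, even with exact ranks. We characterize the random margins and step lengths that make it one (Theorem 1). This leads to a simpler sampler with guarantees on cost, stationarity and consistency (Theorem 2).

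Section 2 analyzes the update and gives the new sampler. Section 3 studies training on a single bag. Section 4 discusses related work, and Section 5 concludes.

## 2 The First-Violator Update

We write $H_k=\sum_{i=1}^k1/i$, with $H_0=0$. Fix a bag with score vector $f$, a relevant label $y$, and the set $\bar Y$ of $N$ labels that should rank below $y$. Put $u_j=f_j-f_y$. The *ranking error* of $y$ is $H_k$, where $k$ counts the $j\in\bar Y$ with $u_j>0$ [1, 2].

A label $j\in\bar Y$ is *violated* if $u_j>-1$. Let $V$ be the set of violated labels and $R=|V|$. We consider two rules for producing a direction $\mathbf g$, which is passed to the model parameters by the chain rule.

- The *sampled rule* is that of MIMLfast. It makes up to $N$ independent uniform draws from $\bar Y$. If the first violated label $j$ appears at draw $v$, it returns $\mathbf g=\omega_v(\mathbf e_j-\mathbf e_y)$, where $\omega_v=H_{\lfloor N/v\rfloor}$.
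- The *exact rule* removes the estimation error. It picks $j$ uniformly from $V$ and returns $\mathbf g=H_R(\mathbf e_j-\mathbf e_y)$.

Both return $0$ when no violated label is found.

**Lemma 1.** *For either rule,*
$$E[\mathbf g]=c(R)\sum_{j\in V}(\mathbf e_j-\mathbf e_y),\tag{1}$$
*where $c$ may depend on $N$, is strictly decreasing on $\{1,\dots,N\}$, and satisfies $0<c\le2$. The function $A(R)=Rc(R)$, with $A(0)=0$, is nondecreasing and at most $H_N$. For fixed $p>0$, we have $A(R)/\ln N\to1$ as $N\to\infty$, uniformly over $R\ge pN$.*

**Proof:** For the exact rule, $A(R)=H_R$ and all claims are immediate. For the sampled rule,
$$c(R)=\frac1N\sum_{v=1}^N\omega_v\Big(1-\frac RN\Big)^{v-1}\le\frac1N\sum_{k=1}^N\frac{\lfloor N/k\rfloor}{k}\le2.$$
Moreover, $A(R)=E[\omega_v]$, where $\omega_v$ is nonincreasing and the waiting time $v$ decreases stochastically with $R$. Finally, $H_N\ge A(R)\ge H_{\lfloor N/k\rfloor}(1-(1-p)^k)$ for every fixed $k$. Let $N$ and then $k$ tend to infinity. $\square$

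For the exact rule, (1) is the gradient of $\frac{H_R}{R}\sum_j\max(0,1+u_j)$ wherever that function is smooth. However, the function jumps when $R$ changes, and the update ignores these jumps. To see whether another loss could account for the update, we consider a larger family of rules.

Let $\pi:\mathbb R\to[0,1]$ be nondecreasing and nonconstant, and let $h\ge0$ be bounded and measurable. Declare each $j$ violated independently with probability $\pi(u_j)$, which amounts to giving it a random margin. Then apply a rule with mean (1), and multiply the result by $h(u_j)$ for the selected label $j$. The $j$-th coordinate of the mean direction is
$$G_j(u)=\pi(u_j)h(u_j)\,E[c(1+R_{-j})],\tag{2}$$
where $R_{-j}$ counts the violated labels other than $j$. MIMLfast has $\pi(u)=I[u>-1]$ and $h=1$.

**Theorem 1.** *Suppose that $N\ge2$, that $c$ is nonincreasing, and that $c(1)>c(2)$. Then $G$ is almost everywhere the gradient of a locally Lipschitz function if and only if*
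$$\pi(u)h(u)\,du=\lambda\,d\pi(u)\tag{3}$$
*as measures, for some $\lambda\ge0$. In that case the function is $\lambda E[c(1)+\dots+c(R)]$, up to a constant.*

**Proof:** The expectation $E[c(1)+\dots+c(R)]$ is affine in each $\pi(u_j)$, with slope $E[c(1+R_{-j})]$. Under (3), the function $\lambda\pi$ is Lipschitz with derivative $\pi h$. The chain rule then gives (2).

Conversely, a gradient satisfies $\partial_2G_1=\partial_1G_2$ in the sense of distributions. Let $R_{-12}$ count the violated labels other than $1$ and $2$, and put
$$\Delta(u_3,\dots,u_N)=E[c(1+R_{-12})-c(2+R_{-12})]\ge0.$$
This is positive whenever $\pi(u_3),\dots,\pi(u_N)<1$, which holds on a set of positive measure. The coefficient of $\pi(u_2)$ in $G_1$ is $-\pi(u_1)h(u_1)\Delta$, and symmetrically for $G_2$.

Write $\mu=\pi h\,du$. Integrating out $u_3,\dots,u_N$ against a suitable nonnegative test function gives $\mu\otimes d\pi=d\pi\otimes\mu$. Choose a bounded interval $I$ with $d\pi(I)>0$. Then (3) holds with $\lambda=\mu(I)/d\pi(I)$. $\square$

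For a fixed margin, $d\pi$ is a point mass, so neither rule above is a gradient method. Also, the losses in Theorem 1 are bounded. Hence no rule in this family follows a nonconstant convex loss.

The theorem suggests a repair. If labels are inspected in random order and no rank weight is used, then $c(R)=1/R$ and $c(1)+\dots+c(R)=H_R$. Thus stopping at the first violation already produces the harmonic loss. For the logistic function $\pi(u)=1/(1+e^{-u})$, condition (3) holds with $h=1-\pi$ and $\lambda=1$.

> **Algorithm 1** The random-margin sampler
>
> 1. *INPUT:* a bag, a relevant label $y$ and the set $\bar Y$
> 2. **for** $j\in\bar Y$ in uniformly random order
> 3. &emsp; compute $p=1/(1+e^{f_y-f_j})$
> 4. &emsp; with probability $p$, **return** $\mathbf g=(1-p)(\mathbf e_j-\mathbf e_y)$
> 5. **return** $\mathbf g=0$

Let $\Phi(f)=E[H_{\tilde R}]$, where $\tilde R$ is a sum of independent Bernoulli variables with the logistic means $\pi(u_j)$, $j\in\bar Y$.

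**Theorem 2.** *Algorithm 1 satisfies $E[\mathbf g]=\nabla\Phi(f)$ and has the following properties.*

*(a) At any scores, its expected number of draws is at most $1+e$ times that of the sampled rule.*

*(b) Let $f=U\mathbf x$, $\|\mathbf x\|\le1$ and $N\le L$, and let $J(U)$ be the mean of $\Phi$ over the data. Unconstrained SGD with step $\frac12\sqrt{H_L/T}$ satisfies*
$$\frac1T\sum_{t<T}E\|\nabla J(U_t)\|_F^2\le4\sqrt{H_L/T}.$$

*(c) Fix any distribution of $(y,\bar Y)$. Let $\mathcal R^*$ be the least expected ranking error of any ranking. Let $\mathcal R(f)$ be the expected error of ranking by $f_l+\xi_l$, with independent standard Gumbel variables $\xi_l$. Then*
$$\mathcal R(f)-\mathcal R^*\le E\Phi(f)-\inf_{f'}E\Phi(f').$$

**Proof:** The gradient identity follows from Theorem 1.

(a) Toss all the coins in advance. If $k$ succeed, the mean number of draws is at most $(N+1)/(k+1)$, with equality for $k\ge1$. Each of the $R$ labels with $u_j>-1$ succeeds with probability at least $q=1/(1+e)$, and
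$$E\frac1{1+\mathrm{Bin}(R,q)}\le\frac1{q(R+1)}.$$
For $R\ge1$, the sampled rule makes at least $(N+1)/(R+1)$ draws on average, since replacement can only lengthen the wait. For $R=0$ it makes all $N$ draws.

(b) Write $\pi_j=\pi(u_j)$. Since $|\pi'|,|\pi''|\le\pi$, the derivatives of $\Phi$ in $u$ satisfy
$$\sum_j|\partial_j^2\Phi|\le\sum_jE\frac{\pi_j}{1+\tilde R_{-j}}=\Pr[\tilde R\ge1],$$
$$\sum_{j\ne k}|\partial_j\partial_k\Phi|\le\sum_{j\ne k}E\frac{\pi_j\pi_k}{(1+\tilde R_{-jk})(2+\tilde R_{-jk})}=\Pr[\tilde R\ge2].$$
Each $u_j$ is linear in $U$ with gradient norm at most $\sqrt2$, so $\nabla J$ is $4$-Lipschitz. The stochastic gradient has squared norm at most $2$. With step $\gamma$ we therefore have
$$EJ(U_{t+1})\le EJ(U_t)-\gamma E\|\nabla J(U_t)\|_F^2+4\gamma^2.$$
Sum over $t$ and use $0\le J\le H_L$.

(c) Given $\xi_y$, the labels $j$ beat $y$ independently, with probabilities $p_j(\xi_y)$. These are decreasing in $\xi_y$ and have means $\pi_j$. Chebyshev's association inequality gives
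$$E\prod_j(1-sp_j(\xi_y))\ge\prod_j(1-s\pi_j),\qquad 0\le s\le1.$$
Since $H_k=\int_0^1(1-(1-s)^k)\,ds/s$, it follows that $\mathcal R^*\le\mathcal R(f)\le E\Phi(f)$. Scaling up distinct scores that induce an optimal ranking shows that $\inf E\Phi=\mathcal R^*$. $\square$

## 3 Training on a Single Bag

An update that is not a gradient may still converge. We now return to the fixed margin and follow the iterates.

### 3.1 Settings

We use the variant V1 of [1], which has no shared layer, with one sub-concept per label. Every bag consists of the single instance $\mathbf x=1\in\mathbb R$, so the parameters are the scores themselves. There are $L$ real labels and the dummy label $\hat y$ of [1].

At step $t$, a set $Y$ of real labels is drawn from a distribution $P$, and $y$ is drawn uniformly from $Y\cup\{\hat y\}$. The set $\bar Y$ consists of the real labels outside $Y$, together with $\hat y$ if $y\ne\hat y$. We set
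$$f^{t+1}=f^t-\gamma_t\mathbf g_t$$
and clip each score to $[-C,C]$, allowing $C=\infty$.

The steps are deterministic and positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The schedule $\gamma_t=\gamma_0/(1+\eta_0\gamma_0t)$ used in [1] qualifies, and its sum of squares tends to zero with $\gamma_0$. By the *drift* of a quantity we mean its conditional expected increment before clipping, divided by $\gamma_t$.

### 3.2 Ordered Labels

**Lemma 2.** *Suppose $f_i\le f_j$. A label set containing both or neither of $i,j$ contributes nonnegatively to the drift of $f_i-f_j$.*

**Proof:** If both are relevant, every label violated for $j$ is violated for $i$, and $A$ is nondecreasing. If both are irrelevant, $j$ is violated whenever $i$ is. $\square$

**Theorem 3.** *Let $\kappa=1$ for the exact rule and $\kappa=2$ for the sampled rule. Suppose that*
$$P(S\cup\{i\})\ge\kappa P(S\cup\{j\})$$
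*for every $S$ containing neither $i$ nor $j$, with strict inequality for some $S$. Then $\liminf_t(f_i^t-f_j^t)\ge0$ almost surely.*

**Proof:** The function $A+c$ is nondecreasing for the exact rule, because
$$\frac{R+2}{R+1}H_{R+1}-\frac{R+1}{R}H_R=\frac{R+1-H_{R+1}}{R(R+1)}\ge0.$$
For the sampled rule, $A\le A+c\le2A$. In both cases, $(A+c)(R)\le\kappa(A+c)(R')$ for $1\le R\le R'$.

Suppose $f_i\le f_j$ and fix $S$. Let $r_y$ count the labels other than $i,j$ that are violated for $y$, so that $r_i\ge r_j$. Apart from the factor $1/(|S|+2)$, the set $S\cup\{i\}$ raises $f_i-f_j$ at rate
$$D_+=(A+c)(r_i+1)+\sum_{y\in S\cup\{\hat y\}}c(r_y+1)\,I[f_j>f_y-1].$$
The set $S\cup\{j\}$ lowers it at rate
$$D_-\le(A+c)(r_j+1)+\sum_{y\in S\cup\{\hat y\}}c(r_y+1)\,I[f_i>f_y-1]\le\kappa D_+.$$
Together with Lemma 2 and $D_+\ge A(1)$, this shows that the drift is at least some constant $\sigma>0$ whenever $f_i\le f_j$.

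Put $a_t=\max(0,f_j^t-f_i^t)$. Clipping cannot increase this quantity, so
$$E[a_{t+1}^2\mid f^t]\le a_t^2-2\sigma\gamma_ta_t+4H_L^2\gamma_t^2.$$
For a nonnegative process obeying such an inequality with a summable last term, the Robbins–Siegmund theorem [14] shows that, almost surely, $a_t^2$ converges and $\sum\gamma_ta_t<\infty$. Hence $a_t\to0$. $\square$

With $\kappa=1$, the hypothesis holds whenever $i$ is more likely than $j$ and the labels are mutually exclusive, or independent, or drawn from a nested family of sets.

### 3.3 A Distribution on Eleven Label Sets

We choose a small $\varepsilon>0$, then a much smaller $\eta$ with $1/\eta$ an integer, and finally a large multiple $M$ of $\eta^{-7}$. The real labels form blocks $B_0,\dots,B_7$ of sizes $\nu_kM$, where
$$\nu_0=\eta^{-4},\qquad(\nu_1,\nu_2,\nu_3)=(\eta^3,\eta^2,\eta),\qquad\nu_4=\nu_5=1,\qquad\nu_6=\nu_7=\eta^7.$$
Every large $L$ can be reached by adding a bounded number of labels to $B_0$. This affects only the $o(1)$ terms below, which refer to $M\to\infty$ with $\eta$ fixed.

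Table 1 lists the label sets by the blocks they contain. Let $\Lambda_k$ be the total weight of those among the first five sets that contain $B_k$, and put
$$\rho_1=\rho_2=1,\qquad\rho_3=12,\qquad\rho_6=\rho_7=10^5+500.$$
We take $P(Y)=\lambda_Y(|Y|+1)/Z$, where $Z$ normalizes. Each pair $(Y,y)$ then has probability $\lambda_Y/Z$.

**Table 1.** The label sets.

| Set | Relevant blocks | Weight $\lambda_Y$ |
|---|---|---|
| 1 | $1,6$ | $20/\nu_1$ |
| 2 | $1,2,6$ | $2000/\nu_2$ |
| 3 | $2,3,7$ | $2000/\nu_3$ |
| 4 | all except $0,5$ | $10^4$ |
| 5 | all except $0,4$ | $10^5$ |
| 6 | all except $0$ | $8$ |
| 7–11 | all except $k$, for $k\in\{1,2,3,6,7\}$ | $(\Lambda_k-\rho_k)\nu_k/\nu_0$ |

The idea is as follows. While the huge block $B_0$ violates the margin of a relevant label, it absorbs almost all the downward updates. Once that label clears $B_0$, the updates fall on other blocks. In this way $B_1$ pushes down $B_2$, which pushes down $B_3$, which pushes down $B_1$. Blocks $B_4$ and $B_5$ supply violated labels at all times, and $B_6$ and $B_7$ carry the resulting oscillation to the top of the ranking.

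### 3.4 Block Dynamics

We analyze the unclipped iteration and verify at the end that clipping never occurs. Put $s_t=(\ln M/Z)\sum_{i<t}\gamma_i$. Let $z_k(s)$ be the continuous piecewise linear function with $z_k(0)=0$ whose increment on $[s_t,s_{t+1}]$ is $\gamma_t$ times the drift of the mean score of $B_k$.

**Lemma 3.** *Fix $\delta>0$. If $\|f^0\|_\infty$ and $\sum\gamma_t^2$ are small enough, then with probability at least $1-\delta$,*
$$|f_l^t-z_k(s)|\le\varepsilon/2\quad\text{for all }t,\ k,\ l\in B_k,\ s\in[s_t,s_{t+1}].$$

**Proof:** For $i,j$ in one block, Lemma 2 shows that
$$(f_i^t-f_j^t)^2+4H_L^2\sum_{n\ge t}\gamma_n^2$$
is a nonnegative supermartingale. The maximal inequality and a union bound keep the diameters of all blocks below $\varepsilon/6$ forever, with probability at least $1-\delta/2$.

The mean score of $B_k$ minus $z_k(s_t)$ is a martingale with small initial value and variance at most $H_L^2\sum\gamma_t^2$. Doob's inequality keeps all eight of these below $\varepsilon/6$ in absolute value, with probability at least $1-\delta/2$. Finally, $z_k$ moves by at most $H_L\gamma_t\le\varepsilon/6$ during one step. $\square$

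From now on we work on this event, and the argument is deterministic. We say that $B_a$ *sees* $B_b$ if $z_b>z_a-1+\varepsilon$, and *misses* it if $z_b<z_a-1-\varepsilon$. When $B_a$ is relevant and $B_b$ is irrelevant, all their pairs are violated in the first case and none in the second.

For such blocks in a label set $Y$, define
$$\varphi_{ab}=\frac1{|B_a|\ln M}\sum_{y\in B_a}c(R_y)\,|V_y\cap B_b|,$$
where $V_y$ is the set violated for $y$ and $R_y=|V_y|$. By (1), this pair adds $\lambda_Y\varphi_{ab}$ to $\dot z_a$ and subtracts $\lambda_Y\nu_a\varphi_{ab}/\nu_b$ from $\dot z_b$. Since $c\le2$, all terms involving the dummy label contribute $o(1)$ to each $\dot z_k$.

Lemma 1 gives the following facts, up to $o(1)$.

- **(F1)** We have $\sum_b\varphi_{ab}\le1$, with equality if $B_a$ sees an irrelevant block. If $B_a$ misses $B_b$, then $\varphi_{ab}=0$.
- **(F2)** If the irrelevant blocks seen by $B_a$ have total size $\nu M>0$, then $\varphi_{ab}\le\nu_b/\nu$.
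- **(F3)** If $B_a$ sees $B_b$, and the irrelevant blocks it does not miss have total size $\nu'M$, then $\varphi_{ab}\ge\nu_b/\nu'$.

Put $x_k=z_k-z_0-1$ for $k\ge1$. Initially $x_k=-1$, and $B_k$ clears $B_0$ at $x_k=0$. We call a state *admissible* if all $x_k\ge-1.5$, if $x_1,x_2,x_3\le0.8$, and if either $x_1,x_2,x_3<-\varepsilon$ or $x_4,x_5\ge-0.15$. In such a state, each of $B_1,B_2,B_3$ sees $B_0$ or sees both $B_4$ and $B_5$.

Below, a bracketed condition stands for a number in $[0,1]$. It equals the truth value of the condition whenever shifting its inequalities by $\varepsilon$ cannot change that value.

**Lemma 4.** *For small $\eta$ and then large $M$, the following hold in admissible states.*

*(a) Up to additive errors of at most $\varepsilon$,*
$$\begin{aligned}
\dot x_1&=1+8[x_1<0]-1000\,[0<x_3<x_1+1],\\
\dot x_2&=1+8[x_2<0]-10\,[0<x_1<x_2+1],\\
\dot x_3&=12+8[x_3<0]-10\,[0<x_1<x_3+1]-1000\,[0<x_2<x_3+1].
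\end{aligned}\tag{4}$$

*(b) Write $\alpha=\varphi_{40}$, $\beta=\varphi_{45}$ in set 4, and $\alpha'=\varphi_{50}$, $\beta'=\varphi_{54}$ in set 5. Then*
$$\dot x_4=10^4(\alpha+\beta)-10^5\beta'+d_4,\qquad
\dot x_5=10^5(\alpha'+\beta')-10^4\beta+d_5,\tag{5}$$
*with $-2011\le d_k\le9$. If $x_k>\varepsilon$, then $d_k\le\varepsilon$. If also $\max(x_1,x_2,x_3)>\varepsilon$, then $d_k\le-9$.*

*(c) Any $x_k<-1-2\varepsilon$ is increasing.*

**Proof:** We first discard small terms. The weights of sets 7–11 are $O(\eta^2)$, so their gains are negligible. In sets 1–6, every relevant block has $\lambda_Y\nu_a=O(1)$. Hence $\dot z_0=O(\eta^2)+o(1)$. Since all weights are $O(\eta^{-3})$, the loss caused by $B_6$ or $B_7$ to any of $B_0,\dots,B_5$ is $O(\eta^{-3}\eta^7/\eta^3)=O(\eta)$.

For $k\in\{1,2,3,6,7\}$, consider the set that omits only $B_k$. Here $B_0$ sees $B_k$ and lowers it at rate $\Lambda_k-\rho_k+o(1)$, by (F1). The other blocks contribute $O(\Lambda_k/\nu_0)=O(\eta)$.

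(a) By admissibility and (F1), a block $B_k$ with $k\le3$ gains $\Lambda_k+o(1)$ from sets 1–5. The loss just computed leaves $\rho_k$. Set 6 adds $8[x_k<0]$.

It remains to count the losses in sets 1–3. In set $a$, block $B_a$ has $\lambda_Y\nu_a$ equal to $20$, $2000$ and $2000$ respectively. Consider its effect on an irrelevant block $B_b$ with $b\ne0$.

- By (F2), $\varphi_{ab}/\nu_b\le1/2+o(1)$ always.
- If $B_a$ sees $B_0$ or misses $B_b$, this ratio is $O(\eta^4)+o(1)$.
- If $B_a$ misses $B_0$ and sees $B_b$, it is $1/2-O(\eta)+o(1)$, by (F3).

The remaining relevant blocks, $B_1$ in set 2 and $B_2$ in set 3, cause losses of $O(\eta)$ by (F2). This proves (4).

(b) Apart from the displayed terms and negligible errors, $B_4$ and $B_5$ gain $8[x_k<0]$ from set 6 and suffer the losses just computed. Those losses total at most $2010+o(1)$. They are at least $10-O(\eta)-o(1)$ if one of $B_1,B_2,B_3$ misses $B_0$.

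(c) Any block that does not miss $B_k$ sees $B_0$. By (F2), the losses of $B_k$ in sets 1–6 are therefore negligible. The block $B_k$ itself sees $B_0$ and receives all its gains, so $\dot x_k\ge9-\varepsilon$. $\square$

### 3.5 The Cycle

**Theorem 4.** *For every sufficiently large $L$, the distribution in Table 1 has the following property under both the sampled and the exact rule. Let $C\ge5$ and $\delta>0$. If $\|f^0\|_\infty$ and $\sum\gamma_t^2$ are small enough, then with probability at least $1-\delta$ each of the following occurs infinitely often:*

- *every label in $B_6$ exceeds every real label outside $B_6$ by at least $1/2$;*
- *every label in $B_7$ exceeds every real label outside $B_7$ by at least $1/2$.*

**Proof:** We argue up to the first exit from the admissible states. The bounds in the first two steps keep the path in their interior, so no exit occurs. Throughout, $x_k\ge-1-2\varepsilon$ by Lemma 4(c).

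*Step 1: blocks $B_4$ and $B_5$ rise.* We use (5) three times.

First, if $x_5-x_4\le0.99$, then $B_5$ sees $B_4$, and the gap grows at rate at least $7\cdot10^4$. It therefore reaches $0.99$ and never falls below that value.

Next, if $x_4+x_5\le0.95$, then $x_4\le-0.02$. So $B_4$ sees $B_0$ and $\alpha$ is close to $1$. The derivative of the sum is
$$10^4\alpha+10^5\alpha'+d_4+d_5\ge5000.$$
Thus the sum reaches $0.95$ and stays at least that large.

Finally, if $x_4\le-0.1$, then $x_5-x_4\ge1.15$. Hence $\beta'=0$ and $\dot x_4\ge7000$.

The three stages together take less than $0.001$ time units. From then on,
$$x_4\ge-0.1,\qquad x_5\ge x_4+0.99\ge0.89.\tag{6}$$
By (4), the coordinates $x_1,x_2,x_3$ are still below $-0.9$ at time $0.001$.

*Step 2: blocks $B_1,B_2,B_3$ cycle.* First take $\varepsilon=0$ in (4). The path reaches $(-0.55,-0.55,0)$ at time $0.05$. Then $x_2$ rises to $0$, while $x_3$ rises to $11/15$ and keeps $x_1$ below $-0.26$. The path is now in
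$$\mathcal E=\{x_1\le-0.24,\ x_2=0,\ 0.03\le x_3\le0.75\}.$$

Table 2 follows any path from $\mathcal E$, using $x_k\ge-1$. In each phase, exactly one coordinate travels to zero, and its distance divided by its speed gives the duration. A star means that the coordinate falls at speed at least $980$ whenever it exceeds the bound in the last column. Every entry follows from (4) and the preceding row.

**Table 2.** One lap of $(x_1,x_2,x_3)$.

| Phase | Signs | Velocity | Duration | Final state |
|---|---|---|---|---|
| 1 | $-++$ | $(*,1,-988)$ | $[0.00003,\,0.001]$ | $x_1\le-0.24,\ x_2\in[0.00003,0.001],\ x_3=0$ |
| 2 | $-+-$ | $(9,1,*)$ | $[0.026,\,0.112]$ | $x_1=0,\ x_2\in[0.026,0.113],\ x_3\le-0.88$ |
| 3 | $++-$ | $(1,-9,*)$ | $[0.002,\,0.013]$ | $x_1\in[0.002,0.013],\ x_2=0,\ x_3\le-0.88$ |
| 4 | $+--$ | $(1,-1,[10,20])$ | $[0.044,\,0.1]$ | $x_1\in[0.046,0.113],\ x_2\in[-0.1,-0.044],\ x_3=0$ |
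| 5 | $+-+$ | $(-999,-1,2)$ | $[0.00004,\,0.0002]$ | $x_1=0,\ x_2\in[-0.101,-0.044],\ x_3\in[0.00008,0.0004]$ |
| 6 | $--+$ | $(*,9,12)$ | $[0.0048,\,0.0113]$ | $x_1\le-0.85,\ x_2=0,\ x_3\in[0.057,0.14]$ |

Now restore $\varepsilon$. At each crossing, the other two coordinates are at least $3\cdot10^{-5}-O(\varepsilon)$ from zero. For every value of its own bracket, the crossing coordinate has a velocity of one sign and of magnitude at least $1-\varepsilon$. It therefore crosses $[-\varepsilon,\varepsilon]$ once, in time $O(\varepsilon)$. The inequalities $x_a<x_b+1$ were used only with a fixed positive slack.

Consequently, each numerical bound in the table changes by $O(\varepsilon)$, with an absolute constant. The last row satisfies the inequalities defining $\mathcal E$ with room to spare. For small $\varepsilon$ the path returns to $\mathcal E$, and errors do not accumulate between laps. Since $s_t\to\infty$, it completes infinitely many laps. Also, $\max(x_1,x_2,x_3)>\varepsilon$ at all times after $0.06$.

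*Step 3: blocks $B_4$ and $B_5$ stay bounded.* If $x_5-x_4\ge1.05$, then $B_5$ misses $B_0$ and $B_4$, while $B_4$ sees $B_5$. By (5) the gap decreases, so it never exceeds $1.1$.

If $x_4+x_5\ge1.2$, both blocks miss $B_0$, and the sum has derivative $d_4+d_5$. This is at most $2\varepsilon$, and it is negative after time $0.06$. Thus the sum never exceeds $1.3$. It follows that $x_4,x_5\le1.2$ always, and that $x_4\le0.16$ once (6) holds.

*Step 4: blocks $B_6$ and $B_7$ alternate.* For $k\in\{6,7\}$, combine the gains of $B_k$ in sets 1–6 with its loss in the set omitting only $B_k$. By (F1), up to an error $\varepsilon$, the total is

- at least $10^5$ if $B_k$ sees $B_4$ and $B_5$;
- at least $500$ if it sees $B_5$;
- at most $500$ if it misses $B_0$ and $B_4$;
- at most $-9500$ if it misses $B_0$, $B_4$ and $B_5$.

Its other non-negligible terms are losses in sets 1–3. The last case shows that $x_6,x_7\le2.25$ always.

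In phase 6, whenever $x_6\ge1.2$, block $B_6$ misses $B_0$ and $B_4$, and it loses about $1000$ to $B_3$ in set 3. So $\dot x_6\le-499$. Within time $0.0022$ we have $x_6\le1.2$, and this persists through the phase.

From that moment, $B_6$ sees $B_5$, while $B_1$ and $B_2$ see $B_0$. By (F2), the losses of $B_7$ in sets 1 and 2 are negligible. By (6), $x_7$ rises at speed at least $10^5-1$ below $0.89$, and at least $499$ below $1.85$. It reaches $1.85$ within a further $0.002$ time units. Phase 6 lasts at least $0.0048-O(\varepsilon)$, so there is a time in it when $x_7\ge1.85$ and every other $x_k\le1.2$.

In the longer phase 2, the same argument applies with $B_6$ and $B_7$ exchanged. Block $B_2$ lowers $B_7$ in set 2, whereas its effect on $B_6$ in set 3 is $O(\eta)$, and $B_3$ sees $B_0$. Lemma 3 transfers these gaps of $0.65$ to the individual scores, with error at most $\varepsilon$.

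*Step 5: clipping is inactive.* The real scores lie in $[z_0-0.1,\,z_0+3.3]$. Suppose they have so far stayed in $[-1,3.5]$. The dummy score rises only if some real score exceeds $f_{\hat y}-1$, and falls only if some real score is below $f_{\hat y}+1$. With small steps it therefore stays in $[-2.1,4.6]$.

Every update preserves the sum of all scores, and $B_0$ contains all but an $O(\eta^4)$ fraction of the labels. Hence $|z_0|\le0.1$, and the real scores lie in $[-0.2,3.4]$. By induction, no score ever reaches $\pm5$. $\square$

### 3.6 Comparison with Variants

The bias of the rank estimate does not cause the cycle, since Theorem 4 covers the exact rule. Neither does the dummy label. It enters the block dynamics only as an error term, so the theorem also holds without it, with $P(Y)\propto\lambda_Y|Y|$.

The harmonic weights are not needed either. Remove the dummy label and take $\omega_v=1$. Then $A(R)=1-(1-R/N)^N$ is nondecreasing, is at most $1$, and tends to $1$ for $R\ge pN$. The proof goes through with $\ln M$ replaced by $1$.

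What the construction needs is repeated drawing against a fixed margin. If the sampler gives up after one draw, then $c$ is constant in $R$, and the method is stochastic subgradient descent on a convex pairwise hinge loss.

## 4 Related Work

Rank-weighted pairwise losses were introduced by Usunier et al. [2], and the sampler by Weston et al. [3]. Huang et al. [1] applied it to MIML and added the dummy label. The closest analyses of the sampler are those of Liu and Natarajan [4] and Subbiah et al. [5], which concern the accuracy and cost of rank estimation. Theorem 4 shows that even perfect rank estimation does not ensure convergence. Duchi et al. [6] and Gao and Zhou [7] studied ranking losses with free scores and proved inconsistency results about their minimizers. We use that setting to study the iterates.

Several ideas used here come from elsewhere. Burges et al. [8] used mixed partial derivatives to test whether a ranking update has a loss. Sutskever and Tieleman [9] showed that contrastive divergence is not a gradient and can cycle under a specially chosen regularizer. The sum $c(1)+\dots+c(R)$ is Rosenthal's potential [10]. Smoothing a rank by independent pairwise comparisons is the idea of SoftRank [11], and $\Phi$ is a loss of that kind. Inspecting candidates in random order until a coin succeeds is the permute-and-flip scheme [12] from differential privacy. Our contribution on this side is the characterization in Theorem 1 and the guarantees in Theorem 2. Finally, system (4) is a negative feedback ring of the type studied by Glass and Pasternack [13]. The work in Theorem 4 lies in realizing such a ring with label sets alone, although each set must classify every label.

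## 5 Conclusion

Drawing labels until the first margin violation makes ranking fast, but the resulting update is not the gradient of a locally Lipschitz loss. On one bag with exact ranks, it still removes inversions among exclusive, independent or nested labels. With general correlations, the top of the ranking can change forever. A random margin with a matching step length restores a true gradient at comparable cost. It remains open how few labels suffice for a cycle, whether the cycle persists when the shared layer is trained, and whether the factor $2$ in Theorem 3 can be removed. Algorithm 1 also remains to be evaluated on real data.
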